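# Compact Symmetry Groups and Strong Convergence of an Unanchored Projection and Contraction Algorithm for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection and contraction algorithm with extrapolation from the past of Shehu and Bai owes its strong convergence to an anchor with non-summable weights. We ask when the anchor can be removed. For solvable monotone Lipschitz problems in Hilbert spaces, we prove that it can if the problem is invariant under a compact group of linear isometries with finite-dimensional fixed subspace, or under an isometry $g$ for which $I-g$ is Fredholm. Among compact groups, the condition on the fixed subspace is also necessary for this conclusion to hold for all invariant problems. Translation invariance suffices on a torus, but not on the real line. Monotonicity cannot be relaxed to pseudo-monotonicity, even for odd operators. The positive result also covers the proximal point algorithm with steps that are not square-summable, where it extends the classical theorem for odd operators to these symmetries.

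**Keywords:** variational inequality, projection and contraction algorithm, extrapolation from the past, strong convergence, symmetry

**AMS subject classifications.** 47H05, 47J25, 65K15

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $F:\mathbb H\to\mathbb H$ be Lipschitz continuous. We consider the problem of finding $x\in\mathcal C$ with

$$\langle Fx,z-x\rangle\ge0,\quad\forall z\in\mathcal C,\tag{1.1}$$

and we suppose that its solution set $\mathcal S$ is nonempty.

Three classical methods first compute $y_n=P_{\mathcal C}(x_n-\lambda_nFx_n)$. The extragradient method [14] and the forward-backward-forward method [23] then set, respectively,

$$x_{n+1}=P_{\mathcal C}(x_n-\lambda_nFy_n),\tag{1.2}$$

$$x_{n+1}=y_n+\lambda_n(Fx_n-Fy_n).\tag{1.3}$$

The projection and contraction method [11] sets

$$d_n=x_n-y_n-\lambda_n(Fx_n-Fy_n),\quad \beta_n=\frac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2},\quad x_{n+1}=x_n-\gamma\beta_nd_n,\tag{1.4}$$

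with $\beta_n=0$ if $d_n=0$. For general monotone $F$, the convergence guaranteed for these methods is weak, as it is for recent unanchored methods such as [20]. The usual criteria for strong convergence require uniform monotonicity, some compactness, or a solution set with interior points [3]. Strong convergence can fail even for averaged iterations, the proximal point algorithm and alternating projections [9, 10, 12].

Shehu and Bai [21] recently proposed a variant of (1.4), called PCM-ep, which reuses $Fy_{n-1}$ and so evaluates $F$ once per iteration. Each iteration begins by moving towards the anchor $x_0$ with weight $\alpha_n$. They prove strong convergence for a class of pseudo-monotone operators when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. In their experiments, however, the weights add up to less than $10^{-11}$ over an entire run. What is run is essentially the unanchored algorithm, so it is natural to ask: *on which problems does PCM-ep converge strongly without its anchor?*

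Fixed point theory suggests looking at symmetry. Baillon, Bruck and Reich [1] proved that the iterates of an odd averaged map converge strongly; see [7], and also [6], for resolvent iterations. For linear maps, this was recently extended to variable relaxation parameters in $[0,1]$ [2, 5]. These results rely on nonexpansive iteration maps. PCM-ep has memory, and its effective stepsize depends on the iterates and has no a priori upper bound, so it is nonlinear even when $F$ is linear. Moreover, the only symmetry used in these results is $x\mapsto-x$.

**Our Contributions.**

- **Reduction to proximal sequences.** For monotone Lipschitz $F$ and $\sum\alpha_n<\infty$, late tails of PCM-ep stay uniformly close to exact proximal point sequences. Only square-summability of the errors is needed (Lemmas 3.2 and 3.3).
- **An angle theorem.** Take two proximal point sequences of a maximal monotone operator that has a zero, with the same steps $t_n$ and $\sum t_n^2=\infty$. Their deviations from their weak limits have a nonnegative limiting inner product (Theorem 3.1).
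- **Strong convergence from symmetry.** For monotone Lipschitz $F$ and $\sum\alpha_n<\infty$, PCM-ep converges strongly if the problem has a compact symmetry group with finite-dimensional fixed subspace, or a symmetry $g$ with $I-g$ Fredholm (Theorem 3.3). The same holds for (1.2)–(1.4) with their usual parameters. To our knowledge, these criteria are new even for the exact proximal point algorithm with a constant step.
- **Sharpness.** No group with an infinite-dimensional fixed subspace guarantees strong convergence, and neither does the translation group of $L^2(\mathbb R)$ (Theorem 4.1). For pseudo-monotone operators, oddness does not guarantee it either (Theorem 4.2).

**Outline.** Section 2 collects definitions and known facts. Section 3 proves the convergence results, Section 4 gives the counterexamples, and Section 5 discusses what remains open.

## 2 Preliminaries

**Definition 2.1** *An operator $F:\mathbb H\to\mathbb H$ is* monotone *if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is* pseudo-monotone *if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.*

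If $F$ is monotone and continuous and $N_{\mathcal C}$ is the normal cone operator, then $A=F+N_{\mathcal C}$ is maximal monotone and $A^{-1}(0)=\mathcal S$ [19]. More generally, $A$ will denote any maximal monotone operator with $\mathcal S=A^{-1}(0)\ne\emptyset$. Its resolvents $J_t=(I+tA)^{-1}$, $t>0$, are nonexpansive on $\mathbb H$ and have fixed point set $\mathcal S$. A *proximal sequence with steps $t_n>0$* is a sequence with $z_{n+1}=J_{t_n}z_n$.

**Definition 2.2** *A* symmetry *of $A$ is a surjective linear isometry $g$ of $\mathbb H$ such that $A(gx)=gAx$ for all $x$. A* symmetry of (1.1) *is a surjective linear isometry with $g\mathcal C=\mathcal C$ and $F(gx)=gFx$ for all $x$.*

A symmetry of (1.1) is a symmetry of $F+N_{\mathcal C}$, and a symmetry of $A$ commutes with every $J_t$.

For a group $G$ of linear isometries, put $\operatorname{Fix}G=\{x:gx=x\ \forall g\in G\}$, and let $P_G$ be the orthogonal projection onto this subspace. We call $G$ *compact* if it is compact in the strong operator topology. Its Haar probability measure then gives positive mass to nonempty open sets and satisfies

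$$\int_G\langle x,gx\rangle\,dg=\|P_Gx\|^2.\tag{2.1}$$

For a surjective linear isometry $g$, we have $\ker(I-g)=\ker(I-g^*)$. Hence $I-g$ is Fredholm exactly when this kernel is finite-dimensional and $I-g$ is boundedly invertible on its orthogonal complement.

We use the identity

$$\|a\|^2-\|b\|^2=\|a-c\|^2-\|b-c\|^2+2\langle a-b,c\rangle\tag{2.2}$$

and the following known results.

**Lemma 2.1** (Brézis–Lions [6]) *If $\sum t_n^2=\infty$, every proximal sequence with steps $t_n$ converges weakly to a point of $\mathcal S$.*

**Lemma 2.2** *(i) (Kirszbraun) A nonexpansive map from a subset of $\mathbb H$ into $\mathbb H$ has a nonexpansive extension to $\mathbb H$.*

*(ii) (Markov–Kakutani) A commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.*

## 3 Main Results

### 3.1 The Algorithm

**Assumption 3.1** *The operator $F:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz continuous, and $\mathcal S\neq\emptyset$.*

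**Algorithm 3.1** (PCM-ep [21] with summable anchor weights)

**Initialization.** *Take $\mu\in(0,\frac12)$, $\gamma\in[0,2]$, $\lambda_0>0$ and $x_0,y_{-1}\in\mathbb H$. Take summable sequences $\alpha_n\in[0,1)$ and $\tau_n\ge0$.*

**Iterative Step.** *Compute*

$$\begin{cases}w_n=\alpha_nx_0+(1-\alpha_n)x_n,\\ y_n=P_{\mathcal C}(w_n-\lambda_nFy_{n-1}),\\ u_n=y_n+\lambda_n(Fy_{n-1}-Fy_n),\\ x_{n+1}=u_n-\gamma\beta_nd_n,\end{cases}\tag{3.1}$$

*where $d_n=w_n-u_n$ and $\beta_n=\max\{\langle u_n-y_n,d_n\rangle,0\}/\|d_n\|^2$, with $\beta_n=0$ if $d_n=0$. Then set*

$$\lambda_{n+1}=\min\left\{\frac{\mu\|y_{n-1}-y_n\|}{\|Fy_{n-1}-Fy_n\|},\ \lambda_n+\tau_n\right\},\tag{3.2}$$

*where the quotient is $+\infty$ if $Fy_{n-1}=Fy_n$.*

**Remark 3.1** The unanchored algorithm is the case $\alpha_n\equiv0$. Our ranges for $\mu$ and $\gamma$ contain those of [21].

The next definition isolates all that we need to know about the algorithm. It is a summable-error version of the hybrid proximal extragradient framework of Solodov and Svaiter [22].

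**Definition 3.1** *Suppose that $t_n>0$, $\varepsilon_n\ge0$ and $x_n,w_n,y_n,v_n\in\mathbb H$ satisfy*

$$x_{n+1}=w_n-t_nv_n,\qquad\langle v_n-v,y_n-y\rangle\ge-\varepsilon_n\quad\text{whenever }v\in Ay.\tag{3.3}$$

*Put $\eta_n=\|x_{n+1}-y_n\|^2+2t_n\varepsilon_n$. We call $\{x_n\}$* near-proximal *for $A$ if*

$$\sum t_n^2=\infty,\qquad\sum\eta_n<\infty,\qquad\sum\|w_n-x_n\|<\infty.$$

For $z\in\mathcal S$, the following inequality is the basic estimate of [22]. It will be important that it holds for every $z$.

**Lemma 3.1** *If (3.3) holds, then for every $z\in\mathbb H$ and $z^+=J_{t_n}z$,*

$$\|x_{n+1}-z^+\|^2\le\|w_n-z\|^2+\eta_n-\|(w_n-y_n)-(z-z^+)\|^2.\tag{3.4}$$

*Proof.* Apply (2.2) with $a=x_{n+1}-z^+$, $b=w_n-z$ and $c=y_n-z^+$. The vector $v=(z-z^+)/t_n$ lies in $Az^+$, and $a-b=-t_n(v_n-v)$. Hence $2\langle a-b,c\rangle\le2t_n\varepsilon_n$. □

**Lemma 3.2** *Under Assumption 3.1, the sequence $\{x_n\}$ of Algorithm 3.1 is near-proximal for $A=F+N_{\mathcal C}$, and $x_{n+1}-y_n\to0$.*

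*Proof.* By (3.2), $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ and $\lambda_{n+1}\le\lambda_n+\tau_n$. So $\lambda_n$ has a positive limit, and $\theta_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. Next,

$$v_n:=\frac{d_n}{\lambda_n}=Fy_n+\frac{w_n-\lambda_nFy_{n-1}-y_n}{\lambda_n}\in Ay_n.$$

Thus (3.3) holds with $\varepsilon_n=0$ and $t_n=\lambda_n(1+\gamma\beta_n)\ge\lambda_n$. In particular, $\sum t_n^2=\infty$.

Put $e_n=x_{n+1}-y_n$ for $n\ge-1$. For $n\ge0$, the definition of $\beta_n$ gives

$$\|e_n\|^2=\|u_n-y_n\|^2-\gamma(2-\gamma)\beta_n^2\|d_n\|^2\le\lambda_n^2\|Fy_n-Fy_{n-1}\|^2.\tag{3.5}$$

Fix $p\in\mathcal S$ and define

$$a_n=\|x_n-p\|^2+\|e_{n-1}\|^2,\qquad b_n=\|x_n-y_n\|^2+\|e_{n-1}\|^2.$$

Since $y_n-y_{n-1}=(y_n-x_n)+e_{n-1}$, relations (3.2) and (3.5) give $\|e_n\|^2\le2\theta_n^2b_n$. Use (3.4) with $z=p$, and note that $\|w-p\|^2-\|w-y_n\|^2$ is affine in $w$. We obtain

$$\begin{aligned}a_{n+1}&\le\|w_n-p\|^2-\|w_n-y_n\|^2+2\|e_n\|^2\\&\le(1-\alpha_n)(a_n-b_n)+\alpha_n\|x_0-p\|^2+4\theta_n^2b_n\\&\le a_n+\alpha_n\|x_0-p\|^2-(1-\alpha_n-4\theta_n^2)b_n.\end{aligned}$$

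The factor $1-\alpha_n-4\theta_n^2$ tends to $1-4\mu^2>0$. Therefore $\{a_n\}$ is bounded and $\sum b_n<\infty$. It follows that $\sum\eta_n=\sum\|e_n\|^2<\infty$ and $\sum\|w_n-x_n\|=\sum\alpha_n\|x_0-x_n\|<\infty$. □

### 3.2 Strong Convergence Analysis

Transferring convergence from one evolution to a nearby one is a classical device [16, 17]. The usual perturbation argument for resolvent iterations would need $\sum\|x_{n+1}-y_n\|<\infty$. Lemma 3.1 lets us work with the squares instead.

**Lemma 3.3** *Let $\{x_n\}$ be near-proximal. For each $N$, define $z^N_N=x_N$ and $z^N_{n+1}=J_{t_n}z_n^N$ for $n\ge N$, and let $\bar z^N$ be the weak limit of this sequence. Then*

$$\sup_{n\ge N}\|x_n-z_n^N\|\le\delta_N:=\Big(\sum_{i\ge N}\eta_i\Big)^{1/2}+\sum_{i\ge N}\|w_i-x_i\|.\tag{3.6}$$

*Moreover, $\{x_n\}$ converges weakly to some $\bar x\in\mathcal S$, and $\|\bar z^N-\bar x\|\le\delta_N\to0$.*

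*Proof.* By (3.4),

$$\|x_{n+1}-z^N_{n+1}\|^2\le\big(\|x_n-z_n^N\|+\|w_n-x_n\|\big)^2+\eta_n.$$

For $a,b,\eta\ge0$ we have $(\sqrt a+b)^2+\eta\le(\sqrt{a+\eta}+b)^2$. Induction therefore bounds $\|x_n-z_n^N\|$ by the expression in (3.6) with both sums restricted to $N\le i<n$.

The weak limits $\bar z^N\in\mathcal S$ exist by Lemma 2.1. Weak lower semicontinuity of the norm gives $\|\bar z^N-\bar z^{N'}\|\le\delta_N+\delta_{N'}$. Hence $\bar z^N$ converges to some $\bar x\in\mathcal S$, with $\|\bar z^N-\bar x\|\le\delta_N$. Finally, $\limsup_n|\langle x_n-\bar x,h\rangle|\le2\delta_N\|h\|$ for all $h$ and $N$, so $x_n\rightharpoonup\bar x$. □

The next theorem involves no symmetry. It says that two proximal sequences cannot fail to converge strongly in opposing directions. The two-index inequality in its proof is of the type used by Kobayashi [13]. Such inequalities have been interpreted through random walks before, for instance in [8].

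**Theorem 3.1** *Let $\{z_n\}$ and $\{z'_n\}$ be proximal sequences for $A$ with the same steps, where $\sum t_n^2=\infty$. Let $\bar z$ and $\bar z'$ be their weak limits. Then the following limit exists, and*

$$\lim_{n\to\infty}\langle z_n-\bar z,\ z_n'-\bar z'\rangle\ge0.$$

*Proof.* Put $\zeta_n=z_n-\bar z$, $\zeta'_n=z'_n-\bar z'$ and $h=\bar z-\bar z'$. Since $\bar z,\bar z'\in\mathcal S$, the norms $\|\zeta_n\|$ and $\|\zeta'_n\|$ are nonincreasing. Let $\rho$ and $\rho'$ be their limits, and put $c=\|h\|^2+\rho^2+\rho'^2$. Consider the bounded array

$$D_{ij}:=\|z_i-z_j'\|^2=\|h\|^2+\|\zeta_i\|^2+\|\zeta_j'\|^2+2\langle h,\zeta_i-\zeta'_j\rangle-2\langle\zeta_i,\zeta'_j\rangle.$$

Weak convergence gives

$$\lim_{n\to\infty}\lim_{j\to\infty}D_{nj}=\lim_{n\to\infty}\lim_{j\to\infty}D_{jn}=c.\tag{3.7}$$

The diagonal $D_{kk}$ is nonincreasing, because resolvents are nonexpansive. Thus the limit in the theorem exists and equals $(c-\lim_kD_{kk})/2$. It remains to prove $\lim_kD_{kk}\le c$.

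Write $s_i=t_{i-1}$. For $i,j\ge1$ we have

$$D_{i-1,j}-D_{ij}\ge2\langle z_{i-1}-z_i,z_i-z'_j\rangle,\qquad D_{i,j-1}-D_{ij}\ge-2\langle z'_{j-1}-z'_j,z_i-z'_j\rangle.$$

Since $(z_{i-1}-z_i)/s_i\in Az_i$ and $(z'_{j-1}-z'_j)/s_j\in Az'_j$, monotonicity yields

$$\frac{D_{i-1,j}-D_{ij}}{s_i}+\frac{D_{i,j-1}-D_{ij}}{s_j}\ge0.\tag{3.8}$$

Fix $n<m<k$. Start two independent particles at level $k$. A particle at level $i$ waits for an exponential time of mean $s_i$ and then moves to level $i-1$, all waiting times being independent. From $(i,j)$, the pair next moves to $(i-1,j)$ or $(i,j-1)$, with probabilities proportional to $1/s_i$ and $1/s_j$. By (3.8), the values of $D$ along these moves form a submartingale.

Stop when the first particle reaches $n$, which takes at most $2(k-n)$ moves. Let $\ell$ be the level of the other particle at that moment. Optional stopping gives

$$D_{kk}\le\sup_{j>m}\max\{D_{nj},D_{jn}\}+\mathbb P(\ell\le m)\sup_{i,j}D_{ij}.\tag{3.9}$$

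Let $X,X'$ be the times that the particles take to go from $k$ to $m$, and let $R,R'$ be the times they take to go from $m$ to $n$. These four variables are independent. If $\ell\le m$, then both particles reach $m$ before either reaches $n$, so $|X-X'|\le R+R'$.

Put $\sigma_k^2=\sum_{m<i\le k}s_i^2$. The characteristic function of $X-X'$ satisfies

$$0<\prod_{m<i\le k}\frac1{1+s_i^2\theta^2}\le\frac1{1+\sigma_k^2\theta^2},\qquad\theta\in\mathbb R.$$

By Fourier inversion, $X-X'$ has a density bounded by $1/(2\sigma_k)$. Hence

$$\mathbb P(\ell\le m)\le\frac{\mathbb E(R+R')}{\sigma_k}=\frac2{\sigma_k}\sum_{n<i\le m}s_i\longrightarrow0\qquad(k\to\infty).$$

In (3.9), let $k\to\infty$, then $m\to\infty$, and then $n\to\infty$. By (3.7), $\lim_kD_{kk}\le c$. □

**Theorem 3.2** *Let $A$ be maximal monotone with a zero, and let $\{x_n\}$ be near-proximal for $A$.*

*(i) If $G$ is a compact group of symmetries of $A$, then $\{x_n\}$ converges strongly if and only if $\{P_Gx_n\}$ does. In particular, $\{x_n\}$ converges strongly if $\dim\operatorname{Fix}G<\infty$.*

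*(ii) If $A$ has a symmetry $g$ such that $I-g$ is Fredholm, then $\{x_n\}$ converges strongly.*

*Proof.* Use the notation of Lemma 3.3, and put $\xi_n=x_n-\bar x$ and $\zeta_n^N=z_n^N-\bar z^N$. Then $\xi_n\rightharpoonup0$, and $\|\xi_n-\zeta_n^N\|\le2\delta_N$ for $n\ge N$.

Let $g$ be any symmetry of $A$. Then $\{gz_n^N\}_n$ is a proximal sequence with the same steps as $\{z^N_n\}_n$, and its weak limit is $g\bar z^N$. By Theorem 3.1, $\langle\zeta_n^N,g\zeta_n^N\rangle$ has a nonnegative limit as $n\to\infty$. The norm $\|\zeta_n^N\|$ also converges. Since $\delta_N\to0$ and $\{\xi_n\}$ is bounded, the limits

$$\rho:=\lim_n\|\xi_n\|,\qquad\varphi(g):=\lim_n\langle\xi_n,g\xi_n\rangle\ge0\tag{3.10}$$

exist. Weak convergence and nonexpansiveness of the resolvents give

$$\lim_n\|\zeta_n^N-g\zeta_n^N\|^2=\lim_n\|z_n^N-gz_n^N\|^2-\|\bar z^N-g\bar z^N\|^2\le\|x_N-gx_N\|^2.$$

Consequently, for every $N$ and every symmetry $g$,

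$$\sqrt{2\rho^2-2\varphi(g)}=\lim_n\|\xi_n-g\xi_n\|\le4\delta_N+\|x_N-gx_N\|.\tag{3.11}$$

(i) Suppose that $\{P_Gx_n\}$ converges strongly, so that $P_G\xi_n\to0$. By (2.1) and dominated convergence, $\int_G\varphi(g)\,dg=0$. If $\rho>0$, choose $N$ with $4\delta_N\le\rho/2$. By (3.11), $\varphi\ge\rho^2/2$ on

$$\{g\in G:\|x_N-gx_N\|<\rho/2\}.$$

This set is an open neighborhood of the identity, so it has positive measure. As $\varphi\ge0$ everywhere, we get $\int_G\varphi>0$, a contradiction. Thus $\rho=0$. The converse is immediate. If $\operatorname{Fix}G$ is finite-dimensional, the weakly convergent sequence $\{P_Gx_n\}$ converges strongly.

(ii) Let $P$ be the orthogonal projection onto $\ker(I-g)$. It has finite rank, so $P\xi_n\to0$. There is a constant $c$ such that $\xi_n=P\xi_n+(I-g)h_n$ with $\|h_n\|\le c\|\xi_n\|$. For every $m\ge1$,

$$\sum_{j=0}^{m-1}g^j\xi_n=mP\xi_n+(I-g^m)h_n.$$

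All powers of $g$ are symmetries, so (3.10) gives

$$m\rho^2\le\sum_{i,j=0}^{m-1}\varphi(g^{j-i})=\lim_n\Big\|\sum_{j=0}^{m-1}g^j\xi_n\Big\|^2\le4c^2\rho^2.$$

Taking $m>4c^2$ shows that $\rho=0$. □

Lemmas 3.2 and 3.3 and Theorem 3.2 now give the main result for PCM-ep.

**Theorem 3.3** *Let Assumption 3.1 hold. Suppose that (1.1) has either*

*(a) a compact group $G$ of symmetries with $\dim\operatorname{Fix}G<\infty$, or*

*(b) a symmetry $g$ such that $I-g$ is Fredholm.*

*Then, for all starting points, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to the same point of $\mathcal S$.*

The starting points need not be symmetric, and the algorithm does not use the symmetry. Since the algorithm commutes with a change of origin, the center of symmetry may also be an unknown point.

**Corollary 3.1** *Under Assumption 3.1, Algorithm 3.1 converges strongly in each of the following cases.*

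*(i) $F$ is odd and $\mathcal C=-\mathcal C$.*

*(ii) $\mathbb H=L^2(\mathbb T^d)$, the operator $F$ commutes with the translations of the torus $\mathbb T^d$, and $\mathcal C$ is invariant under them, as is any box $\{x:a\le x\le b\}$ with constant bounds.*

*(iii) $\mathcal C=\mathbb H$ and $F$ is affine. In this case the limit is $P_{\mathcal S}(x_0)$.*

*Proof.* For (i), take $G=\{I,-I\}$. In (ii), the translations form a compact group that fixes only the constant functions.

For (iii), move the origin to a solution, so that $F=W$ is linear, and apply (i). Monotonicity gives $\ker W=\ker W^*$, so the range of $W$ is orthogonal to $\mathcal S=\ker W$. Since $d_n=\lambda_nWy_n$, induction gives $x_n-x_0\perp\mathcal S$. This identifies the limit. □

**Corollary 3.2** *Under the hypotheses of Theorem 3.3, the methods (1.2), (1.3) and (1.4) converge strongly whenever $\lambda_n\in[a,b]\subset(0,1/L)$ and $\gamma\in(0,2)$.*

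*Proof.* It suffices to verify (3.3) with $w_n=x_n$, $\inf t_n>0$ and $\eta_n\le\sigma^2\|x_n-y_n\|^2$ for a fixed $\sigma<1$. Indeed, (3.4) with $z\in\mathcal S$ then gives $\sum\|x_n-y_n\|^2<\infty$, so $\{x_n\}$ is near-proximal. The verifications for (1.2) and (1.3) are known [15, 22], and we recall them.

For (1.3), take $t_n=\lambda_n$, $\varepsilon_n=0$ and $\sigma=bL$.

For (1.2), take $t_n=\lambda_n$ and $v_n=(x_n-x_{n+1})/\lambda_n$. Then $v_n-Fy_n\in N_{\mathcal C}(x_{n+1})$, so (3.3) holds with $\varepsilon_n=\langle v_n-Fy_n,x_{n+1}-y_n\rangle\ge0$. The projection inequality for $y_n$ gives

$$\eta_n\le-\|x_{n+1}-y_n\|^2+2\lambda_n\langle Fx_n-Fy_n,x_{n+1}-y_n\rangle\le b^2L^2\|x_n-y_n\|^2.$$

For (1.4), we have $v_n=d_n/\lambda_n\in Ay_n$ and $\|x_n-y_n-d_n\|\le bL\|x_n-y_n\|$. If $d_n=0$, the sequence has stopped at a solution. Otherwise, this inequality implies $\beta_n\ge\frac12$. Since $\beta_n$ minimizes $\|x_n-y_n-\beta d_n\|$ over $\beta$, it also implies $\beta_n^2\|d_n\|^2\ge(1-b^2L^2)\|x_n-y_n\|^2$. So we may take $t_n=\gamma\beta_n\lambda_n$, $\varepsilon_n=0$ and $\sigma^2=1-\gamma(2-\gamma)(1-b^2L^2)$. □

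**Remark 3.2** We compare Theorem 3.2 with results on fixed point iterations. Let $T:\mathbb H\to\mathbb H$ be nonexpansive with a fixed point, and let $x_{n+1}=x_n-t_n(x_n-Tx_n)$ with $t_n>0$. If $\sum t_n^2=\infty$ and $\sum\|x_{n+1}-x_n\|^2<\infty$, then $\{x_n\}$ is near-proximal for $A=I-T$, with $y_n=w_n=x_n$.

(i) ***Averaged iterations.*** Both conditions hold when $t_n\in[a,b]\subset(0,1)$. Thus, for maps on a Hilbert space, oddness in the theorem of [1] can be replaced by either symmetry condition of Theorem 3.3. The linear result of [2] also allows certain square-summable steps, which we do not cover.

(ii) ***Line search.*** Let $T$ be linear, and take $t_n=\langle x_n,x_n-Tx_n\rangle/\|x_n-Tx_n\|^2$, with $t_n=1$ at a fixed point. This is the Gearhart–Koshy acceleration, whose norm convergence is obtained in [4] under additional hypotheses on $T$. Here $t_n\ge\frac12$ and $\|x_{n+1}-x_n\|^2=\|x_n\|^2-\|x_{n+1}\|^2$, so both conditions hold. As in Corollary 3.1(iii), the iterates converge in norm to the projection of $x_0$ onto $\ker(I-T)$, for every linear nonexpansive $T$.

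## 4 Counterexamples

In this section, $\mathcal C=\mathbb H$, $\alpha_n\equiv0$ and $y_{-1}=x_0$. The parameters $\mu,\gamma,\lambda_0,\tau_n$ of Algorithm 3.1 are arbitrary but fixed. Put

$$\Lambda=\lambda_0+\sum_{n\ge0}\tau_n,\qquad\kappa=\frac{\mu}{30\Lambda},$$

so that $\kappa\Lambda<1/60$. Both constructions use the following estimate.

**Lemma 4.1** *Let $F$ be $L$-Lipschitz with $L\Lambda\le\mu/3$. Then $x_{n+1}=x_n-t_nFy_n$ with $t_n\ge\lambda_0$, and*

$$\|x-y_n\|\le2\Lambda\|Fy_n\|\quad\text{for all }x\in[x_n,x_{n+1}].\tag{4.1}$$

*Proof.* By (3.2), $\lambda_0\le\lambda_n\le\Lambda$. Write $f_n=Fy_n$ and $e_n=x_{n+1}-y_n$. Since $d_n=\lambda_nf_n$, the first assertion holds with $t_n=\lambda_n(1+\gamma\beta_n)$.

Suppose that $\|e_{n-1}\|\le\frac13\Lambda\|f_{n-1}\|$, which is true for $n=0$. From $y_n-y_{n-1}=e_{n-1}-\lambda_nf_{n-1}$ we get

$$\|f_n-f_{n-1}\|\le\tfrac43L\Lambda\|f_{n-1}\|\le\tfrac14\|f_{n-1}\|.$$

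Hence $\|f_{n-1}\|\le\frac43\|f_n\|$ and $\|f_n-f_{n-1}\|\le\frac13\|f_n\|$. Inequality (3.5), which does not use monotonicity, gives $\|e_n\|\le\frac13\Lambda\|f_n\|$ and closes the induction. Also, $\|x_n-y_n\|=\lambda_n\|f_{n-1}\|\le\frac43\Lambda\|f_n\|$. Thus (4.1) holds at both endpoints, and therefore on the segment. □

### 4.1 Symmetries That Do Not Suffice

As in [9], we prescribe an orbit and then extend the map. Our orbit consists of spreading Gaussians, which makes the construction compatible with translations.

**Theorem 4.1** *Let $G$ be either*

*(i) the group of translations of $\mathbb H=L^2(\mathbb R)$, for which $\operatorname{Fix}G=\{0\}$, or*

*(ii) any group of linear isometries of a Hilbert space $\mathbb H$ with $\dim\operatorname{Fix}G=\infty$.*

*Then there are an operator $F$ that satisfies Assumption 3.1 and commutes with $G$, and a point $x_0$, for which the unanchored sequence $\{x_n\}$ does not converge strongly.*

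*Proof.* (i) For $k\ge1$, define the unit vectors $\xi_k(s)=(\pi k)^{-1/4}e^{-s^2/(2k)}$. If $g_a$ is translation by $a$, a Gaussian integral gives

$$\langle\xi_i,g_a\xi_j\rangle=\left(1-\frac{(i-j)^2}{(i+j)^2}\right)^{1/4}\exp\left(-\frac{a^2}{2(i+j)}\right).\tag{4.2}$$

This quantity does not decrease when $(i,j)$ is replaced by $(i+1,j+1)$. Therefore $T_0(0)=0$ and $T_0(g_a\xi_k)=g_a\xi_{k+1}$ define a nonexpansive map on a translation-invariant set.

By Lemma 2.2(i), the set $\mathcal T$ of nonexpansive extensions of $T_0$ to $\mathbb H$ is nonempty. It is convex and closed under pointwise weak convergence. Its members satisfy $\|Tx\|\le\|x\|$, so it is compact in that topology by Tychonoff's theorem. The maps $T\mapsto g_{-a}Tg_a$ are commuting continuous affine self-maps of $\mathcal T$. By Lemma 2.2(ii), some $T\in\mathcal T$ commutes with all translations.

Put $\Phi=I-T$ and $F=\kappa\Phi$. Nonexpansiveness of $T$ gives

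$$\langle\Phi x-\Phi y,x-y\rangle\ge\tfrac12\|\Phi x-\Phi y\|^2.\tag{4.3}$$

So $F$ is monotone and $2\kappa$-Lipschitz, $F(0)=0$, and Lemma 4.1 applies. Take $x_0=\xi_6$.

Let $x(\cdot)$ be the piecewise affine path that passes through $x_n$ at time $\kappa\sum_{i<n}t_i$. Let $z(\cdot)$ be the piecewise affine path that passes through $\xi_k$ at time $k-6$, for $k\ge6$. Both paths are defined on $[0,\infty)$ and start at $\xi_6$.

At almost every time $r$, there are $n$ and $k$ such that $x'(r)=-\Phi y_n$ and $z'(r)=-\Phi\xi_k$. Put $D=\|\Phi y_n-\Phi\xi_k\|$ and $b=\|\Phi\xi_k\|=\|\xi_{k+1}-\xi_k\|$. Then $\|z(r)-\xi_k\|\le b$, and (4.1) gives $\|x(r)-y_n\|\le(D+b)/6$. By (4.3),

$$\frac d{dr}\|x(r)-z(r)\|^2\le-D^2+2D\Big(\frac{D+b}6+b\Big)=-\frac23D^2+\frac73Db\le3b^2.$$

By (4.2), $\|\xi_{k+1}-\xi_k\|^2\le2(2k+1)^{-2}$. Integration now yields

$$\sup_{r\ge0}\|x(r)-z(r)\|^2\le6\sum_{k\ge6}\frac1{4k(k+1)}=\frac14.$$

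If $x_n\to\bar x$ strongly, then $\limsup_k\|\xi_k-\bar x\|\le\frac12$. This is impossible, since (4.2) gives $\lim_{j\to\infty}\|\xi_i-\xi_j\|=\sqrt2$ for every $i$.

(ii) Identify $L^2(\mathbb R)$ isometrically with a closed subspace $V$ of $\operatorname{Fix}G$, and use the operator $F\circ P_V$, with $F$ from (i). It satisfies Assumption 3.1. It commutes with $G$, because $P_Vg=P_V$ and $g$ fixes $V$ pointwise for every $g\in G$. The iterates started at $\xi_6$ remain in $V$ and coincide with those in (i). □

Theorems 3.3 and 4.1 together settle the case of compact groups.

**Corollary 4.1** *Let $G$ be a compact group of linear isometries of $\mathbb H$. The unanchored Algorithm 3.1 converges strongly from all starting points, on all $G$-invariant problems satisfying Assumption 3.1, if and only if $\operatorname{Fix}G$ is finite-dimensional.*

### 4.2 Odd Pseudo-Monotone Operators

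The convergence theorem of [21] assumes that $F$ is pseudo-monotone and Lipschitz, and that

$$y_n\rightharpoonup y\ \text{ and }\ \liminf_n\|Fy_n\|=0\quad\Longrightarrow\quad Fy=0.\tag{4.4}$$

In this class, removing the anchor can destroy strong convergence even for odd operators. Our example uses a positive commutator, a device from spectral theory [18].

**Theorem 4.2** *On $\ell^2$ there is an odd, Lipschitz, pseudo-monotone operator $F$ that satisfies (4.4), has $\mathcal S=\{0\}$, and has the following property. For every $x_0=y_{-1}$, the unanchored sequence satisfies*

$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|^2\ge\tfrac13\|x_0\|^2\quad\text{for all }n.$$

*Proof.* Let $T$ be the weighted shift that sends the $k$th unit vector to $\sqrt{1-2^{-k}}$ times the next one, for $k\ge1$. Put $M=T-T^*$ and $B=T+T^*$. Then $M$ is skew-adjoint, $B$ is self-adjoint, and both have norm at most $2$. Writing $x^{(k)}$ for the coordinates of $x$, we have

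$$q(x):=\langle Bx,Mx\rangle=\|Tx\|^2-\|T^*x\|^2=\sum_{k\ge1}2^{-k}\big(x^{(k)}\big)^2.$$

Thus $q(x)>0$ for $x\ne0$, and in particular $M$ is injective. Define

$$Fx=\psi(x)Mx,\qquad\psi(x)=\frac{\kappa\,q(x)}{1+\|x\|^2}.$$

The operator $F$ is odd and vanishes only at $0$. Since $\psi\le\kappa/2$ and $\|\nabla\psi(x)\|\le2\kappa\|x\|/(1+\|x\|^2)$, it is $5\kappa$-Lipschitz. So Lemma 4.1 applies.

Suppose that $\langle Fx,y-x\rangle\ge0$. Then $\langle Mx,y-x\rangle\ge0$, because either $\psi(x)>0$ or $x=0$. Skewness gives $\langle My,y-x\rangle=\langle Mx,y-x\rangle$, so $\langle Fy,y-x\rangle\ge0$. Hence $F$ is pseudo-monotone.

If $y_n\rightharpoonup y$, then $\{y_n\}$ is bounded, $q(y_n)\to q(y)$ and $My_n\rightharpoonup My$. So $\liminf_n\|Fy_n\|=0$ forces $q(y)\|My\|=0$. This proves (4.4).

For every $y$, we have

$$\langle y,Fy\rangle=0,\qquad\|Fy\|^2\le4\psi(y)^2\|y\|^2\le4\kappa\psi(y)q(y)=4\kappa\langle By,Fy\rangle.\tag{4.5}$$

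Consider the quadratic forms $V_\pm(x)=\langle(I\pm\frac14B)x,x\rangle$. Both lie between $\frac12\|x\|^2$ and $\frac32\|x\|^2$. With $m_n=(x_n+x_{n+1})/2$,

$$V_\pm(x_{n+1})-V_\pm(x_n)=-2t_n\big\langle(I\pm\tfrac14B)m_n,Fy_n\big\rangle.$$

By (4.1), replacing $m_n$ with $y_n$ changes this inner product by at most $3\Lambda\|Fy_n\|^2$. Put $c=\frac1{8\kappa}-6\Lambda$, which is positive. Then (4.5) gives

$$V_-(x_{n+1})\ge V_-(x_n)+ct_n\|Fy_n\|^2,\qquad V_+(x_{n+1})\le V_+(x_n)-ct_n\|Fy_n\|^2.$$

The first inequality yields $\frac32\|x_n\|^2\ge V_-(x_0)\ge\frac12\|x_0\|^2$. The second shows that $\{x_n\}$ is bounded and $Fy_n\to0$. By (4.1), $x_n-y_n\to0$. By (4.4), every weak cluster point of $\{x_n\}$ is a zero of $F$. Therefore $x_n\rightharpoonup0$. □

## 5 Conclusion and Discussion

On solvable monotone Lipschitz problems, a compact symmetry group guarantees strong convergence of unanchored PCM-ep exactly when its fixed subspace is finite-dimensional. The positive direction rests on two facts that do not depend on this particular algorithm. Square-summable errors keep a sequence close to a proximal sequence, and two proximal sequences with the same non-square-summable steps cannot deviate from their weak limits in opposing directions.

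The anchor of [21] keeps two roles that symmetry does not take over. It selects the solution $P_{\mathcal S}(x_0)$, whereas we identify the unanchored limit only for unconstrained affine problems. It also handles pseudo-monotone operators, for which Theorem 4.2 shows that oddness is not enough.

For noncompact groups, our results give a sufficient condition and a counterexample, but not a characterization. It remains open to describe, in spectral terms, all single isometries that guarantee strong convergence.

## References

[1] Baillon, J.-B., Bruck, R., Reich, S., *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston Journal of Mathematics, 4 (1978), pp. 1–9.

[2] Bartz, S., Bauschke, H., Gao, Y., *Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case*, arXiv preprint, (2025).

[3] Bauschke, H., Combettes, P., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, (2017).

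[4] Bauschke, H., Deutsch, F., Hundal, H., Park, S.-H., *Accelerating the convergence of the method of alternating projections*, Transactions of the American Mathematical Society, 355 (2003), pp. 3433–3461.

[5] Bauschke, H., Gao, Y., *On a result by Baillon, Bruck, and Reich*, arXiv preprint, (2024).

[6] Brézis, H., Lions, P.-L., *Produits infinis de résolvantes*, Israel Journal of Mathematics, 29 (1978), pp. 329–345.

[7] Bruck, R., Reich, S., *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston Journal of Mathematics, 3 (1977), pp. 459–470.

[8] Cominetti, R., Soto, J., Vaisman, J., *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel Journal of Mathematics, 199 (2014), pp. 757–772.

[9] Genel, A., Lindenstrauss, J., *An example concerning fixed points*, Israel Journal of Mathematics, 22 (1975), pp. 81–86.

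[10] Güler, O., *On the convergence of the proximal point algorithm for convex minimization*, SIAM Journal on Control and Optimization, 29 (1991), pp. 403–419.

[11] He, B., *A class of projection and contraction methods for monotone variational inequalities*, Applied Mathematics and Optimization, 35 (1997), pp. 69–76.

[12] Hundal, H., *An alternating projection that does not converge in norm*, Nonlinear Analysis, 57 (2004), pp. 35–61.

[13] Kobayashi, Y., *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, Journal of the Mathematical Society of Japan, 27 (1975), pp. 640–665.

[14] Korpelevich, G., *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, 12 (1976), pp. 747–756.

[15] Monteiro, R., Svaiter, B., *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM Journal on Optimization, 20 (2010), pp. 2755–2787.

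[16] Passty, G., *Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing*, Houston Journal of Mathematics, 7 (1981), pp. 103–110.

[17] Peypouquet, J., Sorin, S., *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, Journal of Convex Analysis, 17 (2010), pp. 1113–1163.

[18] Putnam, C., *Commutation Properties of Hilbert Space Operators and Related Topics*, Springer, Berlin, (1967).

[19] Rockafellar, R., *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society, 149 (1970), pp. 75–88.

[20] Shehu, Y., *A parameter-free adaptive reflected gradient method for monotone variational inequalities*, arXiv:2609.18355, (2026).

[21] Shehu, Y., Bai, J., *A strongly convergent projection and contraction algorithm with extrapolations from the past*, preprint.

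[22] Solodov, M., Svaiter, B., *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Analysis, 7 (1999), pp. 323–345.

[23] Tseng, P., *A modified forward-backward splitting method for maximal monotone mappings*, SIAM Journal on Control and Optimization, 38 (2000), pp. 431–446.
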